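\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Inexact proximal minimization on manifolds without \\ conjugate points: a sharp curvature exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bento, Ferreira and Papa Quiroz proved that a proximal point method with enlargements and summable errors converges on Hadamard manifolds. We examine how far this extends to other manifolds. For monotone upper semicontinuous vector fields with nonempty compact convex values, on a closed convex set that traps no geodesic, every bounded sequence of the method converges to a solution, whatever the curvature. Boundedness, however, can fail. For solvable convex minimization problems on complete simply connected manifolds without conjugate points, the method converges if the sectional curvature is at least $-C(1+r)^2$, where $r$ is the distance from a fixed point. The exponent $2$ is sharp. For every $\delta>0$ we construct a complete metric on $\R^3$ without conjugate points, with $|\sec|\le C(1+r)^{2+\delta}$, and a convex function with minimizers for which a sequence of the method tends to infinity.
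\end{abstract}

\section{Introduction}

The proximal point method \cite{Rock} was carried to Hadamard manifolds in \cite{FO} for convex functions and in \cite{LLM} for monotone vector fields. Inexact versions can be found, for example, in \cite{BBF, BFP, LSV, WLLY}. The usual convergence proof shows that the distance from the iterates to any solution is almost decreasing. It depends on the convexity of the squared distance, which may be lost when some of the curvature is positive.

We are concerned with the method of Bento, Ferreira and Papa Quiroz \cite{BFP} for variational inequalities. It replaces the vector field by an $\epsilon_k$-enlargement, in the sense of \cite{BIS,BBF}, and also allows an absolute or relative residual in each subproblem. By \cite{BFP}, the iterates converge on every Hadamard manifold if a solution exists and the tolerances are summable. That paper ends by proposing the study of local versions on arbitrary Riemannian manifolds.

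Our purpose is to show how far the convergence theorem extends and to construct an example that marks the limit. Throughout, the tolerances are summable and the proximal parameters lie between two positive constants, as in \cite{BFP}. We prove three results.
\begin{itemize}
\item On any complete manifold, if the closed convex feasible set traps no geodesic and the monotone field has the usual semicontinuity properties, then every bounded sequence of the method converges to a solution (Theorem~\ref{th:bounded}). For a compact feasible set of this kind, the local version asked for in \cite{BFP} therefore holds from every starting point.
\item On a complete simply connected manifold without conjugate points, where the definitions of \cite{BFP} apply word for word, the method converges for every solvable convex minimization problem, provided that $\sec\ge -C(1+r)^2$ (Theorem~\ref{th:quad}).
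\item In every dimension at least three, the last statement is false if the exponent $2$ is replaced by any larger number. It fails even with zero residuals and with the $\epsilon_k$-subdifferential in place of the enlargement (Theorem~\ref{th:example} and the remark after its proof).
\end{itemize}
In the example the iterates zigzag about a geodesic. Each step ends almost tangent to a wave front orthogonal to that geodesic. The fronts are always concave in one of two transverse directions, so a step of length $h$ in that direction advances by about $\kappa h^2$, where $\kappa^2$ is the size of the curvature. The step requires an enlargement parameter of order $h^2$. Hence the total cost of reaching infinity is of order $\int^\infty dr/\kappa(r)$.

The closest earlier work that we know is that of Li and Yao \cite{LY} on variational inequalities on general manifolds; see also \cite{LWLY} for equilibrium problems and \cite{EN,MRP} for minimization. When positive curvature is present, these convergence results use an upper curvature bound and require the domain, or the initial distance to a solution, to be small in terms of it. The approach of \cite{BCO} avoids curvature assumptions but needs the Kurdyka--\L ojasiewicz inequality. We need none of these conditions. Our starting point is the observation, due in Hilbert space to Br\'ezis and Lions \cite{BL}, that proximal iterates do not speed up.

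On the geometric side, manifolds with focal points but no conjugate points were constructed by Gulliver \cite{Gul}, and our metric is in the spirit of the borderline examples in \cite{BBB,Burns}. A quadratic lower curvature bound is also the familiar threshold for the non-explosion of Brownian motion \cite{Hsu}.

Section~\ref{sec:prelim} collects notation and auxiliary facts. Section~\ref{sec:vip} states the method and proves that bounded sequences converge. Section~\ref{sec:opt} treats convex minimization, Section~\ref{sec:ex} contains the example, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and terminology}

{\it All manifolds are connected, complete and finite dimensional.} For basic Riemannian geometry we refer to \cite{Sakai}. A set $\Omega\subset M$ is {\it convex} if any $p,q\in\Omega$ are joined by a minimizing geodesic $\gamma:[0,1]\to M$ contained in $\Omega$. We call such a geodesic a {\it segment} and write
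$$
\exp_p^{-1}q:=\dot\gamma(0),\qquad \exp_q^{-1}p:=-\dot\gamma(1).
$$
When these symbols occur in a definition, the condition is imposed for each segment from $p$ to $q$.

A closed set $\Omega$ is {\it non-trapping} if no nonconstant geodesic $[0,\infty)\to\Omega$ has bounded image. This holds if every geodesic in $\Omega$ is minimizing, as in a closed subset of an open hemisphere. It also holds if some smooth function has positive definite Hessian on $\Omega$.

If $M$ is simply connected and has no conjugate points, then every $\exp_p$ is a diffeomorphism. In this case all geodesics are minimizing, $d^2(y,\cdot)$ is smooth, and every closed set is non-trapping. The first part of the next lemma is a local form of a classical estimate of Green \cite{Green}.

\begin{lemma}\label{le:hess}
Let $M$ be simply connected without conjugate points, $p\in M$ and $\kappa\ge1$.
\begin{enumerate}
\item[(a)] If $\sec\ge-\kappa^2$ on $\bar B(p,1)$ and $y\ne p$, then the eigenvalues of $\Hess d(y,\cdot)$ at $p$ lie between $-2\kappa$ and $2\kappa+1/d(y,p)$.
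\item[(b)] If $\sec\ge-\kappa^2$ on $\bar B(p,2)$ and $d(x,y)\le 1/(100\kappa)$, then, with $C_0=2\cdot10^4$,
$$
\la\exp_p^{-1}x,\exp_p^{-1}y\ra\ge \tfrac14d^2(p,x)-C_0d^2(x,y).
$$
\end{enumerate}
\end{lemma}
\begin{proof}
On the geodesic from $y$ through $p$, take $y'$ before $p$ at distance $\min\{1,d(y,p)\}$ from $p$, and $y''$ after $p$ at distance $1$. Then
$$
d(y,y'')-d(y'',\cdot)\le d(y,\cdot)\le d(y,y')+d(y',\cdot),
$$
with equalities at $p$. Item (a) follows from the Hessian comparison theorem and $\kappa\coth(\kappa t)\le\kappa+1/t$.

For (b), put $\ell=d(p,x)$ and $h=d(x,y)$. We may assume $h>0$. If $\ell\le100h$, the trivial lower bound $-\ell(\ell+h)$ suffices. Otherwise, let
$$
\psi(t)=d\big(y,\exp_p(-t\ell^{-1}\exp_p^{-1}x)\big),\qquad 0\le t\le8h.
$$
Since geodesics are minimizing, $|\psi(t)-\ell-t|\le h$. In particular $\psi\ge\ell/2$, and (a) gives $\psi''\le2\kappa+2/\ell\le1/(25h)$. Thus
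$$
6h\le\psi(8h)-\psi(0)\le8h\psi'(0)+2h,
$$
so $\psi'(0)\ge1/2$. The inner product in (b) equals $\ell\psi(0)\psi'(0)\ge\ell^2/4$.
\end{proof}

We also use the following fact from \cite[Section 2.2]{Polyak}.

\begin{lemma}\label{le:polyak}
If nonnegative sequences satisfy $t_{k+1}\le(1+\alpha_k)t_k+\beta_k$ for all large $k$, and $\sum(\alpha_k+\beta_k)<\infty$, then $\{t_k\}$ converges.
\end{lemma}

\subsection{Monotone vector fields and their enlargements}

Let $X$ be a multivalued vector field on $\Omega$. We assume from now on:
\begin{itemize}
\item[{\bf A1.}] $\Omega$ is nonempty, closed and convex;
\item[{\bf A2.}] $X$ is upper semicontinuous with nonempty compact convex values, and it is monotone: $\la u,\exp_p^{-1}q\ra+\la v,\exp_q^{-1}p\ra\le0$ for $p,q\in\Omega$, $u\in X(p)$, $v\in X(q)$.
\end{itemize}
The fields considered in \cite{BFP}, which are maximal monotone with full domain on a Hadamard manifold, satisfy {\bf A2}; see \cite{LLM}. The {\it solution set} $S(X,\Omega)$ consists of the points $p\in\Omega$ for which some $u\in X(p)$ satisfies $\la u,\exp_p^{-1}q\ra\ge0$ for all $q\in\Omega$.

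\begin{definition}
For $\epsilon\ge0$ and $p\in\Omega$, the enlargement of $X$ relative to $\Omega$ is
$$
X_\Omega^\epsilon(p):=\big\{u\in T_pM:\ \la u,\exp_p^{-1}q\ra+\la v,\exp_q^{-1}p\ra\le\epsilon\ \text{ for all } q\in\Omega,\ v\in X(q)\big\}.
$$
\end{definition}

Only points of $\Omega$ are tested, so $X^\epsilon_\Omega(p)$ contains the set $X^\epsilon(p)+N_\Omega(p)$ used in \cite{BFP}, where $N_\Omega$ is the normal cone. The definitions give at once
\begin{equation}\label{eq:sol}
\la u,\exp_p^{-1}q\ra\le\epsilon,\qquad u\in X_\Omega^\epsilon(p),\quad q\in S(X,\Omega).
\end{equation}
The next two lemmas are versions of an inequality in \cite{BS} and of Minty's lemma.

\begin{lemma}\label{le:two}
If $\gamma$ is a segment, $u\in X_\Omega^\epsilon(\gamma(0))$ and $u'\in X_\Omega^{\epsilon'}(\gamma(1))$, then
$$
\la u,\dot\gamma(0)\ra-\la u',\dot\gamma(1)\ra\le2(\epsilon+\epsilon').
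$$
\end{lemma}
\begin{proof}
Test $u$ and $u'$ against the same $v\in X(\gamma(1/2))$ and add the two inequalities.
\end{proof}

\begin{lemma}\label{le:minty}
Let $p\in\Omega$. If $\la v,\exp_q^{-1}p\ra\le0$ for all $q\in\Omega$ near $p$ and all $v\in X(q)$, then $p\in S(X,\Omega)$.
\end{lemma}
\begin{proof}
Let $\mathcal T$ be the closed cone generated by the initial velocities of segments issuing from $p$. It is convex. Indeed, for two such velocities $V_1,V_2$ and small $t>0$, the midpoint $m_t$ of $\exp_p tV_1$ and $\exp_ptV_2$ lies in $\Omega$, and $t^{-1}\exp_p^{-1}m_t\to(V_1+V_2)/2$.

For a segment $\gamma$ issuing from $p$, the hypothesis gives $\la v,\dot\gamma(t)\ra\ge0$ for small $t>0$ and $v\in X(\gamma(t))$. By {\bf A2}, it follows that $\max_{u\in X(p)}\la u,V\ra\ge0$ for all $V\in\mathcal T$. Hence the compact convex set $X(p)$ cannot be strictly separated from the dual cone of $\mathcal T$, and so it meets that cone.
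\end{proof}

\section{Inexact Proximal Point Method on Riemannian Manifolds}\label{sec:vip}

Fix numbers $0<\hat\lambda\le\tilde\lambda$ and nonnegative sequences such that
\begin{equation}\label{eq:es}
\hat\lambda\le\lambda_k\le\tilde\lambda,\qquad\qquad\sum_{k=0}^\infty(\epsilon_k+\theta_k+\sigma_k)<\infty.
\end{equation}
The following scheme contains both the absolute and the relative error algorithm of \cite{BFP}. As in the analysis given there, we consider infinite sequences.

\vspace{.3cm}
\hrule
\begin{algorithm}\label{alg}
{\bf Inexact proximal point method}\\
\hrule
\begin{description}
\item[0.] Choose $p^0\in\Omega$ and set $k=0$.
\item[1.] Find $p^{k+1}\in\Omega$, a segment $\gamma_k$ from $p^k$ to $p^{k+1}$ and $e^{k+1}\in T_{p^{k+1}}M$ such that, with $\exp^{-1}_{p^{k+1}}p^k=-\dot\gamma_k(1)$,
\begin{gather*}
u^{k+1}:=e^{k+1}+\lambda_k\exp^{-1}_{p^{k+1}}p^k\in X_\Omega^{\epsilon_k}(p^{k+1}),\\
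\|e^{k+1}\|\le\theta_k+\sigma_kd(p^k,p^{k+1}).
\end{gather*}
\item[2.] Increase $k$ by one and return to step {\bf 1}.
\end{description}
\hrule
\end{algorithm}
\vspace{.2cm}

We write $d_k:=d(p^k,p^{k+1})$.

\subsection{Convergence analysis}

We regard the iterates as the vertices of a broken geodesic. Its incoming and outgoing velocities at $p^k$ are
$$
V_k^-:=\lambda_{k-1}\dot\gamma_{k-1}(1),\qquad V_k^+:=\lambda_k\dot\gamma_k(0).
$$
The first lemma says that the corners of this path flatten out.

\begin{lemma}\label{le:speed}
The sequence $\rho_k:=\lambda_kd_k$ converges, $\sum\|e^k\|<\infty$, and $\sum\|V_k^+-V_k^-\|^2<\infty$.
\end{lemma}
\begin{proof}
For $k\ge1$, apply Lemma~\ref{le:two} to $\gamma_k$, $u^k$ and $u^{k+1}$, and multiply by $2\lambda_k$. Since $\|V_k^+\|=\rho_k$ and $\|V_k^-\|=\rho_{k-1}$, the result is
\begin{equation}\label{eq:energy}
\rho_k^2-\rho_{k-1}^2+\|V_k^+-V_k^-\|^2\le4\tilde\lambda(\epsilon_{k-1}+\epsilon_k)+2\rho_k(\|e^k\|+\|e^{k+1}\|).
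\end{equation}
The last term is at most $\mu_k(1+\rho_{k-1}^2+\rho_k^2)$, where $\mu_k=\theta_{k-1}+\theta_k+2(\sigma_{k-1}+\sigma_k)/\hat\lambda$ is summable. Once $\mu_k\le1/2$, we obtain
$$
\rho_k^2\le(1+4\mu_k)\rho_{k-1}^2+2\mu_k+8\tilde\lambda(\epsilon_{k-1}+\epsilon_k),
$$
so $\{\rho_k\}$ converges by Lemma~\ref{le:polyak}. Hence $\{d_k\}$ is bounded and $\sum\|e^k\|<\infty$. Summing \eqref{eq:energy} gives the last assertion.
\end{proof}

\begin{theorem}\label{th:bounded}
Let $M$ be any complete Riemannian manifold. Assume {\bf A1}, {\bf A2} and that $\Omega$ is non-trapping. Then every bounded sequence generated by Algorithm~\ref{alg} converges to a point of $S(X,\Omega)$.
\end{theorem}
\begin{proof}
Suppose first that $\lim\rho_k>0$. Let $\Phi_t$ be the geodesic flow on $TM$, so that $V_{k+1}^-=\Phi_{1/\lambda_k}V_k^+$. Choose a subsequence such that $V_{k_j}^+\to V\neq0$ and $1/\lambda_{k_j+i}\to t_i\ge1/\tilde\lambda$ for every $i\ge0$. By Lemma~\ref{le:speed} and induction on $i$,
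$$
V^+_{k_j+i}\to\Phi_{t_0+\dots+t_{i-1}}V.
$$
Thus every point of the geodesic $t\mapsto\exp tV$, $t\ge0$, is a limit of points of the segments $\gamma_k$. This geodesic is bounded and lies in $\Omega$, a contradiction. Therefore $d_k\to0$ and $u^k\to0$.

Let $\bar p$ be a cluster point of $\{p^k\}$. If $q\in\Omega$ is near $\bar p$, then $\exp_q^{-1}$ is single-valued and continuous near $\bar p$. Passing to the limit in the inclusions $u^{k}\in X_\Omega^{\epsilon_{k-1}}(p^{k})$ gives $\la v,\exp_q^{-1}\bar p\ra\le0$ for all $v\in X(q)$. By Lemma~\ref{le:minty}, $\bar p\in S(X,\Omega)$.

Choose $r>0$ such that $B(\bar p,3r)$ is a normal ball on which $d^2(\cdot,\bar p)$ has nonnegative Hessian. If $d(p^k,\bar p)\le r$ and $d_k\le r$, then $\gamma_k$ lies in this ball. Convexity along $\gamma_k$ and \eqref{eq:sol} yield
\begin{equation}\label{eq:fejer}
\begin{split}
d^2(p^{k+1},\bar p)&\le d^2(p^k,\bar p)+2\la\exp^{-1}_{p^{k+1}}p^k,\exp^{-1}_{p^{k+1}}\bar p\ra\\
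&\le d^2(p^k,\bar p)+\frac2{\hat\lambda}\big(\epsilon_k+\|e^{k+1}\|\,d(p^{k+1},\bar p)\big).
\end{split}
\end{equation}
The last term is at most $\beta_k:=2(\epsilon_k+2r\|e^{k+1}\|)/\hat\lambda$, which is summable. Given $0<r'\le r$, choose $m$ such that $d^2(p^m,\bar p)+\sum_{k\ge m}\beta_k\le r'^2$ and $d_k\le r$ for $k\ge m$. By induction, $d(p^k,\bar p)\le r'$ for all $k\ge m$. Hence $p^k\to\bar p$.
\end{proof}

\begin{corollary}\label{cor}
Assume {\bf A1} and {\bf A2}. Every sequence generated by Algorithm~\ref{alg} converges to a solution in each of the following cases:
\begin{enumerate}
\item[(a)] $\Omega$ is compact and non-trapping;
\item[(b)] $M$ is simply connected without focal points and $S(X,\Omega)\ne\varnothing$.
\end{enumerate}
\end{corollary}
\begin{proof}
Case (a) is immediate. In case (b), $M$ has no conjugate points and squared distances are convex \cite{OS}. Thus \eqref{eq:fejer} holds for every solution $\bar p$ and every $k$. Since $d(p^{k+1},\bar p)\le 1+d^2(p^k,\bar p)+\sup_jd_j$, Lemmas~\ref{le:polyak} and \ref{le:speed} show that $\{p^k\}$ is bounded.
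\end{proof}

\begin{remark}
Case (b) contains the convergence theorem of \cite{BFP}. The non-trapping assumption cannot be dropped from case (a). Let $\Omega$ be a closed hemisphere of the unit $2$-sphere and $X$ the rotation field about its pole, of unit length on the equator. The pole is a solution, but steps of length one along the equator, in the direction of $-X$, satisfy Algorithm~\ref{alg} with $\lambda_k=1$ and zero tolerances.
\end{remark}

\section{Application to Convex Optimization}\label{sec:opt}

In this section $M$ is simply connected without conjugate points, $f:M\to\R$ is convex, and $X=\partial f$. Then {\bf A2} holds by the standard properties of finite convex functions \cite{Udriste}. By Lemma~\ref{le:minty} and the subgradient inequality, $S(X,\Omega)$ is the set of minimizers of $f$ on $\Omega$. The {\it $\epsilon$-subdifferential}
$$
\partial_\epsilon f(p):=\{u\in T_pM:\ f(y)\ge f(p)+\la u,\exp_p^{-1}y\ra-\epsilon\ \text{ for all }y\in M\}
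$$
is contained in $X_\Omega^\epsilon(p)$. An element of the enlargement need not be an $\epsilon$-subgradient, but it controls the values of $f$ near $p$ at a logarithmic price.

\begin{lemma}\label{le:log}
Let $u\in X_\Omega^\epsilon(p)$, $y\in\Omega$, $V=\exp_p^{-1}y$ and $0<t<1$. Then
$$
f(\exp_ptV)\le f(y)-(1-t)\la u,V\ra+\epsilon\log(1/t).
$$
\end{lemma}
\begin{proof}
Let $\gamma(s)=\exp_psV$. Testing $u$ against a subgradient at $\gamma(s)$ gives $(f\circ\gamma)'(s)\ge\la u,V\ra-\epsilon/s$ for almost all $s\in(0,1)$. Integrate over $[t,1]$.
\end{proof}

\begin{theorem}\label{th:quad}
Let $M$ be complete, simply connected and without conjugate points. Suppose that for some $o\in M$ and $C>0$,
$$
\sec_p\ge-C(1+d(o,p))^2,\qquad p\in M.
$$
Let the convex function $f:M\to\R$ attain its minimum over the closed convex set $\Omega$. Then every sequence generated by Algorithm~\ref{alg} with $X=\partial f$ converges to a minimizer of $f$ on $\Omega$.
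\end{theorem}
\begin{proof}
By Theorem~\ref{th:bounded} it suffices to prove boundedness. Fix a minimizer $q$ and put $r_k=d(p^k,q)$. By Lemma~\ref{le:speed}, $D:=1+\sup d_k$ and $\sum\|e^k\|$ are finite. Choose $C_1\ge1$ such that $\sec\ge-C_1^2(1+d(p,q))^2$ on $\bar B(p,2)$ for all $p$. For $m<n$ let
$$
R:=2+\max_{m\le k\le n}r_k,\qquad E_m:=\sum_{k\ge m}\epsilon_k.
$$
Below, $C$ denotes constants independent of $m$ and $n$, and $C(m)$ denotes constants independent of $n$.

We first bound $R$ in terms of the steps. By Lemma~\ref{le:hess}(a), $\Hess d^2(q,\cdot)\ge-C(1+r_k^2)$ along $\gamma_k$. Taylor's formula at $p^{k+1}$ and \eqref{eq:sol} then give
$$
1+r_{k+1}^2\le(1+r_k^2)\big(1+C(d_k^2+\epsilon_k+\|e^{k+1}\|)\big).
$$
Consequently,
\begin{equation}\label{eq:R}
\log R\le C(m)+C\sum_{k=m}^{n-1}d_k^2.
\end{equation}

Next we bound the steps in terms of $R$. Put $t=c/R$, where $c\in(0,1]$ is a constant with $200C_1Dc\le1$ and $16\tilde\lambda C_0c^2\le\hat\lambda$. Define points of $\Omega$ by
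$$
y^m=p^m,\qquad y^{k+1}=\exp_{p^{k+1}}\big(t\exp^{-1}_{p^{k+1}}y^k\big),\qquad m\le k<n.
$$
The numbers $h_k=d(y^k,p^k)$ satisfy $h_m=0$ and $h_{k+1}\le t(h_k+d_k)$. Since $t\le1/2$, induction and Minkowski's inequality give
$$
h_k\le2tD\le\frac1{100C_1R},\qquad\qquad\sum_{k=m}^{n-1}h_k^2\le4t^2\sum_{k=m}^{n-1}d_k^2\le c^2\sum_{k=m}^{n-1}d_k^2.
$$
Thus Lemma~\ref{le:hess}(b) applies to $p^{k+1},p^k,y^k$ with $\kappa=C_1R$. Together with Lemma~\ref{le:log}, it yields
$$
f(y^{k+1})\le f(y^k)-\frac{\hat\lambda}8d_k^2+\tilde\lambda C_0h_k^2+2D\|e^{k+1}\|+\epsilon_k\log(R/c).
$$
Summing and using $f(y^n)\ge f(q)$, we find $\sum_{k=m}^{n-1}d_k^2\le C(m)+CE_m\log R$. By \eqref{eq:R},
$$
\log R\le C(m)+CE_m\log R.
$$
Fix $m$ so large that $CE_m\le1/2$. Then $R$ is bounded independently of $n$.
\end{proof}

\section{Sharpness of the Curvature Exponent}\label{sec:ex}

This section is devoted to the proof of the following result.

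\begin{theorem}\label{th:example}
For every $\delta>0$ there are a smooth complete metric on $M=\R^3$ without conjugate points, satisfying
$$
|\sec_p|\le C(1+d(0,p))^{2+\delta},\qquad p\in M,
$$
and a convex function $f:M\to\R$ attaining its minimum, with the following property. Given $\tilde\lambda>0$, there are positive numbers $\epsilon_k$ with arbitrarily small sum and minimizers $p^k$ of $f$ such that $p^{k+1}\ne p^k$, $d(p^0,p^k)\to\infty$ and
\begin{equation}\label{eq:goal}
\lambda\exp^{-1}_{p^{k+1}}p^k\in\partial_{\epsilon_k}f(p^{k+1}),\qquad 0<\lambda\le\tilde\lambda,\quad k=0,1,\ldots.
\end{equation}
In particular, $\{p^k\}$ is generated by Algorithm~\ref{alg} with $\Omega=M$, $X=\partial f$, $e^k=0$ and any $\{\lambda_k\}$ as in \eqref{eq:es}.
\end{theorem}

\subsection{The metric}

We may assume $\delta\le2$. Fix smooth functions $\phi_1,\phi_2:\R\to\R$, bounded together with each of their derivatives and vanishing on $(-\infty,1]$, such that
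\begin{equation}\label{eq:phi}
\text{for every } t\ge2\text{ there is } i\in\{1,2\}\text{ with }\phi_i'=-1\text{ on }[t,t+1].
\end{equation}
For instance, take a $12$-periodic function with derivative $-1$ on $[0,8]$ and its translate by $6$, and multiply both by a cutoff. Fix also a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi'=1$ on $[2,\infty)$. Note that $0\le\chi'\le1$ and $0\le\chi(t)\le t$ for $t\ge0$.

Let $L$ be large and $\eta>0$ small. For $z\in\R$ put $\bar z=(L^2+z^2)^{1/2}$ and
$$
\kappa(z)=\bar z^{\,1+\delta/2},\qquad w(z)=\bar z^{\,-10},\qquad a_i(z)=\exp\Big(\eta\,\phi_i\Big(\int_0^z\kappa\Big)\Big),\qquad b_i=\frac{a_i'}{a_i}.
$$
Let $B=\diag(b_1,b_2)$ and $A=B'+B^2=\diag(A_1,A_2)$, so that $a_i''=A_ia_i$. On $M=\{(z,x):z\in\R,\ x\in\R^2\}$ consider the metric
\begin{equation}\label{eq:metric}
g=G^2dz^2+dx_1^2+dx_2^2,\qquad G=1+\tfrac12\la Ax,x\ra+\kappa^4|x|^4+\kappa^2w^2\chi\big(|x|^2/w^2\big).
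\end{equation}
The quadratic term produces Jacobi fields of lengths $a_1,a_2$ along the $z$-axis. The quartic term will prevent conjugate points, and the last term will provide a convex function.

Until $L$ and $\eta$ are fixed, $C$ denotes constants depending only on $\phi_1,\phi_2,\chi$. For large $L$ and small $\eta$ we have
\begin{gather*}
|\kappa'|\le\kappa^2,\quad|\kappa''|\le\kappa^3,\quad|w'|\le\kappa w,\quad3\kappa^2w^2\le1,\quad\tfrac12\le a_i\le2,\\
\|B\|\le C\eta\kappa,\quad\|B'\|\le C\eta\kappa^2,\quad\|A\|\le\kappa^2,\quad\|A'\|\le\kappa^3.
\end{gather*}
Write
$$
s=\kappa|x|,\qquad\omega=(1+s^2)^{-1},\qquad\nu=\nabla_xG/G,\qquad H=\nabla_x^2G/G.
$$
Then $\frac12(1+s^4)\le G\le(1+s^2)^2$ and
\begin{equation}\label{eq:dG}
\partial G/\partial x_i=\big(A_i+4\kappa^2s^2+2\kappa^2\chi'(|x|^2/w^2)\big)x_i.
\end{equation}
The last term of $G$ is convex in $x$. Direct differentiation therefore gives
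\begin{equation}\label{eq:bounds}
\begin{gathered}
\omega^2\le1/G\le4\omega^2,\qquad|\nu|\le16\kappa s\omega,\qquad|\partial_zG|\le C\kappa(s^2+s^4),\\
H\ge A/G+4\kappa^2s^2\omega^2I,\qquad\|H\|\le C\kappa^2.
\end{gathered}
\end{equation}
Since $G\ge1/2$, the metric is complete and $z$ is $2$-Lipschitz.

In the orthonormal frame $E_0=G^{-1}\partial_z$, $E_i=\partial_{x_i}$, the only nonzero covariant derivatives are $\nabla_{E_0}E_0=-\sum\nu_iE_i$ and $\nabla_{E_0}E_i=\nu_iE_0$. Hence a unit speed geodesic $\gamma$ whose velocity has components $(v_0,v)\in\R\times\R^2$ satisfies
\begin{equation}\label{eq:geo}
\dot z=v_0/G,\qquad\dot x=v,\qquad\dot v_0=-v_0\la\nu,v\ra,\qquad\dot v=v_0^2\nu.
\end{equation}
In particular $v_0$ has constant sign, and the $z$-axis and the straight lines in the planes $z=\text{const}$ are geodesics. Moreover, $\ddot z=-2v_0\la\nu,v\ra/G-v_0^2\partial_zG/G^3$, so
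\begin{equation}\label{eq:zdd}
|\ddot z|\le C\kappa\min\{s,1\}\,|v_0|(|v|+|v_0|)/G.
\end{equation}

For a vector $J=(J_0,J_x)$ at a point of $\gamma$, put $TJ:=v_0J_x-J_0v\in\R^2$. Then $\|T\|\le1$. The curvature forms of our frame are $d(\partial_{x_i}G\,dz)$ for the pairs $(E_0,E_i)$ and zero for $(E_1,E_2)$, which gives
\begin{equation}\label{eq:curv}
\la R(J,\dot\gamma)\dot\gamma,J\ra=-\la HTJ,TJ\ra.
\end{equation}
Thus $|\sec|\le C\kappa^2$, and the curvature bound of Theorem~\ref{th:example} follows.

\begin{proposition}\label{pr:ncp}
If $\eta$ is small enough, then $g$ has no conjugate points.
\end{proposition}
\begin{proof}
We construct a solution of a Riccati inequality along an arbitrary unit speed geodesic. Let $\mu=\sqrt\eta$ and
$$
Q=Q_1+Q_2,\qquad Q_1=\omega v_0B,\qquad Q_2=-\mu\omega\kappa^2\la x,v\ra I.
$$
We claim that, as symmetric $2\times2$ matrices,
\begin{equation}\label{eq:ric}
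\dot Q+Q^2+4|\nu||v|\,\|Q\|I\le H.
\end{equation}
Put $\alpha=\kappa s\omega$ and $\beta=\kappa\sqrt\omega\,|v|$. Then $|\nu|\le16\alpha$, $|v|\,\|Q_1\|\le C\eta\beta$ and $\|Q_2\|\le\mu\alpha|v|$. From $|\dot\omega|\le2\kappa\omega^2(s|v|+s^2/G)$ we obtain
$$
\kappa|\dot\omega|\le C\alpha(\alpha+\beta),\qquad|\dot\omega|\le C\omega\alpha.
$$
Since $1-\omega v_0^2=\omega(s^2+|v|^2)$, equations \eqref{eq:geo} give
$$
\dot Q_1=\frac{B'}G-\omega(s^2+|v|^2)\frac{B'}G+\dot\omega v_0B-\omega v_0\la\nu,v\ra B\le\frac{B'}G+C\eta(\alpha^2+\beta^2)I.
$$
Also $Q_1^2\le\omega^2B^2\le B^2/G$. Next,
$$
\dot Q_2=-\mu\big(\beta^2+\dot\omega\kappa^2\la x,v\ra+2\omega\kappa\kappa'\dot z\la x,v\ra+\omega\kappa^2v_0^2\la x,\nu\ra\big)I.
$$
The last three terms in the bracket are bounded in absolute value by $C\alpha^2$, $8\alpha\beta$ and $16\alpha^2$, respectively. Hence $\dot Q_2\le\mu(C\alpha^2-\beta^2/2)I$. Finally,
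$$
2\|Q_1\|\|Q_2\|+\|Q_2\|^2+4|\nu||v|\,\|Q\|\le C\eta\alpha\beta+C\mu\alpha^2.
$$
Adding these estimates, we see that the left side of \eqref{eq:ric} is at most
$$
A/G+\big(C\mu\alpha^2+(C\mu^2-\mu/2)\beta^2\big)I.
$$
For small $\mu$ this is at most $A/G+4\alpha^2I$, and \eqref{eq:bounds} proves the claim.

Now let $J$ be a Jacobi field vanishing at both ends of an interval, let $J'$ be its covariant derivative, and put $Y=TJ$. The components of $J'$ are $\dot J_0+v_0\la\nu,J_x\ra$ and $\dot J_x-v_0J_0\nu$. With \eqref{eq:geo}, this gives
$$
\dot Y=TJ'+\la\nu,Y\ra v-\la\nu,v\ra Y.
$$
The index form of $J$ is zero. Using \eqref{eq:curv}, \eqref{eq:ric} and $\|T\|\le1$, we find
\begin{align*}
0&=\int\Big(\|J'\|^2+\la HY,Y\ra-\frac d{dt}\la QY,Y\ra\Big)dt\\
&\ge\int\Big(\|J'\|^2-2\la QY,TJ'\ra+|QY|^2\Big)dt\ \ge\int\|J'-T^*QTJ\|^2dt.
\end{align*}
Thus $J$ solves the linear equation $J'=T^*QTJ$ and vanishes at one point. Therefore $J=0$.
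\end{proof}

\subsection{The objective function}

Let $M_+=\{z\ge0\}$ and define
\begin{equation}\label{eq:f}
f(p):=\max\{|x|^2-3w(z)^2,\,0\}+d(p,M_+),\qquad p=(z,x).
\end{equation}
The minimum value of $f$ is $0$, and it is attained on the thin tube $S=\{z\ge0,\ |x|^2\le3w(z)^2\}$.

\begin{lemma}\label{le:convex}
If $L$ is large enough, then $f$ is convex.
\end{lemma}
\begin{proof}
Put $W=3w^2$, and consider a unit speed geodesic at a point where $|x|^2>W$. There $\chi'=1$, so \eqref{eq:dG} and \eqref{eq:geo} give
$$
\frac{d^2}{dt^2}|x|^2=2|v|^2+2v_0^2\la\nu,x\ra\ge2\big(|v|^2+s^2v_0^2/G\big).
$$
We have $|W'|+|W''|\le CW/L$ and $\kappa^2W\le\min\{s^2,1\}\le s$. By \eqref{eq:zdd},
$$
\Big|\frac{d^2}{dt^2}W\Big|\le\frac CL\,\kappa^2W\,\frac{|v_0|(|v|+|v_0|)}G\le\frac CL\big(|v|^2+s^2v_0^2/G\big).
$$
So, for large $L$, the first term of \eqref{eq:f} is convex along a geodesic wherever it is positive. A continuous nonnegative function on $\R$ with this property is convex.

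For the second term, let $g_0$ be the metric \eqref{eq:metric} with $A=0$. By \eqref{eq:curv} it is a Hadamard metric. The set $M_+$ is $g_0$-convex because $z$ is monotone along geodesics, so the $g_0$-distance to $M_+$ is $g_0$-convex. The metrics $g$ and $g_0$ agree on $\{z<z_*\}$ for some $z_*>0$. Hence they define the same function $d(\cdot,M_+)$, which is locally $g$-convex on $\{z<z_*\}$ and vanishes on $\{z>0\}$. It is therefore $g$-convex.
\end{proof}

We now fix $L$ and $\eta$ and identify vectors with covectors by means of $g$. Put
$$
\zeta_i:=dx_i-b_i(z)x_i\,dz=a_i\,d(x_i/a_i),\qquad i=1,2.
$$
The next lemma supplies the $\epsilon$-subgradients used by the method.

\begin{lemma}\label{le:subgr}
There are constants $c_0\in(0,1/2]$ and $K\ge1$ with the following property. Let $\tau(z):=2Kw(z)/z$. If $z_0$ is large enough, $p=(z_0,x^0)$ and $|x^0|\le c_0w(z_0)$, then
$$
\rho\,\big(\pm\zeta_i-\tau(z_0)\,dz\big)\in\partial_{w(z_0)^2}f(p),\qquad0\le\rho\le\frac{w(z_0)}{11K},\quad i=1,2.
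$$
\end{lemma}
\begin{proof}
Write $w_0=w(z_0)$ and note that $f(p)=0$. Let $y\ne p$ satisfy $f(y)\le w_0^2$, and put $V=\exp_p^{-1}y$ and $\ell=\|V\|$. The main task is to prove
\begin{equation}\label{eq:twobounds}
|\zeta_i(V)|\le Kw_0(1+\ell/z_0),\qquad\qquad dz(V)\ge\ell/2-5z_0.
\end{equation}

Let $\gamma$ be the unit speed geodesic from $p$ to $y$. Put $\ell'=\min\{\ell,z_0/4\}$ and $E=w_0/\ell'$. On $[0,\ell']$ we have $z_0/2\le z\le3z_0/2$, and so $2^{-10}w_0\le w\le2^{10}w_0$. By convexity $f\circ\gamma\le w_0^2$, whence $|x|\le Cw_0$ and, for large $z_0$, $s\le1$ on this interval. Fix $i$ and set
$$
\xi=x_i/a_i,\qquad Z=a_i^2\dot\xi=a_i\zeta_i(\dot\gamma).
$$
From \eqref{eq:dG}, \eqref{eq:geo} and $a_i''=A_ia_i$ we get
\begin{equation}\label{eq:Z}
\dot Z=\frac{2\kappa^2\chi'v_0^2}G\,a_i^2\xi+\mathcal E,\qquad\mathcal E=a_ix_i\Big(A_iv_0^2\frac{G-1}{G^2}+\frac{4\kappa^2s^2v_0^2}G-b_i\ddot z\Big),
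\end{equation}
where $\chi'$ is evaluated at $|x|^2/w^2$. By \eqref{eq:zdd}, $|\mathcal E|\le C\kappa(z_0)^3w_0^2$. Since $\kappa(z_0)^3w_0z_0^2\le z_0^{-2}$, we have $\int_0^{\ell'}|\mathcal E|\,dt\le E$ for large $z_0$.

Suppose that $t_1\le\ell'/2$, $\xi(t_1)\ge0$ and $Z(t_1)>2E$. As long as $Z$ stays positive after $t_1$, we have $\xi\ge0$, and \eqref{eq:Z} gives $Z\ge Z(t_1)-E\ge Z(t_1)/2$. This bound therefore holds on all of $[t_1,\ell']$, and
$$
Z(t_1)\ell'/16\le\xi(\ell')\le Cw_0.
$$
Thus $Z\le CE$ at every point of $[0,\ell'/2]$ where $\xi\ge0$. The same argument applies to $-\xi$. Hence $|\xi(t)|\le|\xi(0)|+CEt$, and using both indices $i$ we obtain
$$
|x(t)|\le C(c_0+t/\ell')w_0,\qquad0\le t\le\ell'/2,
$$
with $C$ independent of $c_0$.

Fix $c_0$ so small that $2Cc_0\le2^{-10}$. Then $|x|\le w$ on $[0,c_0\ell']$, so $\chi'$ vanishes and $|Z-Z(0)|\le E$ there. Consequently,
$$
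(|Z(0)|-E)\,c_0\ell'/4\le|\xi(c_0\ell')-\xi(0)|\le Cw_0.
$$
So $|\zeta_i(\dot\gamma(0))|$ is at most a constant times $w_0/\ell'$. This proves the first inequality in \eqref{eq:twobounds}.

If $\ell\le2z_0$, the second inequality follows from $dz(V)\ge-2\ell$. Let $\ell>2z_0$. As $f(y)\le1$, we have $z(y)\ge-2$ and $|x(y)|\le2$. If $z(y)\le z_0$, a path along the axis would give $\ell\le z_0+5\le2z_0$. Hence $z(y)>z_0$, and so $v_0>0$ along $\gamma$. The first inequality in \eqref{eq:twobounds} shows that $|v(0)|=O(w_0/z_0+\kappa(z_0)w_0)$, which tends to $0$ as $z_0\to\infty$. Also $G(p)\to1$. Thus $\dot z(0)\ge1/2$ for large $z_0$, and \eqref{eq:twobounds} is proved.

Let $u$ be the vector in the statement. By \eqref{eq:twobounds},
$$
\la u,\exp_p^{-1}y\ra\le11K\rho w_0\le w_0^2\qquad\text{whenever } f(y)\le w_0^2.
$$
If $f(y)>w_0^2$, convexity allows us to apply this to $\exp_p(t\exp_p^{-1}y)$ with $t=w_0^2/f(y)$, and we get $\la u,\exp_p^{-1}y\ra\le f(y)$. In both cases $f(y)\ge f(p)+\la u,\exp_p^{-1}y\ra-w_0^2$.
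\end{proof}

\subsection{The divergent sequence}

\begin{proof}[Proof of Theorem~\ref{th:example}]
It remains to construct the iterates. Put $c_1=\min\{c_0/2,\,1/(110K\tilde\lambda)\}$. Starting at a point $p=(z,0)$ with $z$ large, we make one step away from the axis and one step back to it. Let
$$
h=c_1w(z),\qquad\bar\alpha=\eta\kappa(z)h.
$$
Both steps will end at heights in $[z,z+6h]\subset[z,z+1]$, where $w(z)/2\le w\le w(z)$. Since $\kappa(z)h\to0$, condition \eqref{eq:phi} provides an index $i$ such that $b_i=-\eta\kappa$ on $[z,z+6h]$. The $(z,x_i)$-plane is the fixed set of an isometric reflection. Hence it contains every geodesic tangent to it and every geodesic joining two of its points. Below, $o(\cdot)$ refers to $z\to\infty$.

{\it The step away from the axis.} For $\alpha\in[\bar\alpha/2,2\bar\alpha]$, follow the geodesic from $p$ with initial velocity $\alpha E_0+\sqrt{1-\alpha^2}E_i$ for time $h$. Call its endpoint $p'=(z',x')$. By \eqref{eq:bounds} and \eqref{eq:geo}, along this geodesic $G=1+o(1)$, $v_0=\alpha(1+o(1))$ and $v_i=1+o(1)$, uniformly in $\alpha$. Therefore
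$$
x_i'=h(1+o(1)),\qquad z'-z=\alpha h(1+o(1)),\qquad|x'|\le h\le c_0w(z').
$$
With all quantities evaluated at $p'$,
$$
\exp_{p'}^{-1}p=-h(v_i\,dx_i+Gv_0\,dz)=hv_i(-\zeta_i-\tau_\alpha\,dz),
$$
where
$$
\tau_\alpha=Gv_0/v_i+b_ix_i'=\alpha-\bar\alpha+o(\bar\alpha).
$$
Since $\tau(z')=o(\bar\alpha)$, the intermediate value theorem gives $\alpha$ with $\tau_\alpha=\tau(z')$. For this $\alpha$, Lemma~\ref{le:subgr} yields
$$
\lambda\exp_{p'}^{-1}p\in\partial_{w(z')^2}f(p'),\qquad0<\lambda\le\tilde\lambda.
$$
Moreover, $\bar\alpha h/4\le z'-z\le2h$.

{\it The step back to the axis.} The smooth function $\psi(t)=d(p',(t,0))$ satisfies $\psi(z')\le h$ and $\psi'(z')=0$. The axis is a minimizing geodesic, so $\psi(z'+4h)\ge3h$. Thus $\psi'\ge1/2$ somewhere in $[z',z'+4h]$, and this interval contains a point $z''$ with
$$
\psi'(z'')=\tau(z'')\big(1+\tau(z'')^2\big)^{-1/2}.
$$
Put $p''=(z'',0)$. On the axis $\zeta_i=dx_i$, so the first variation formula gives
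$$
\exp_{p''}^{-1}p'=\psi(z'')\big(1+\tau(z'')^2\big)^{-1/2}\big(\pm\zeta_i-\tau(z'')\,dz\big).
$$
As $\psi(z'')\le5h$, Lemma~\ref{le:subgr} yields
$$
\lambda\exp_{p''}^{-1}p'\in\partial_{w(z'')^2}f(p''),\qquad0<\lambda\le\tilde\lambda.
$$

{\it Summability.} Start at $p^0=(z_0,0)$ with $z_0$ large and repeat the two steps. This produces points $p^k\in S$, with $p^{2j}=(z_j,0)$, that satisfy \eqref{eq:goal} with $\epsilon_k=w(z(p^{k+1}))^2$. By construction,
$$
\tfrac14\eta c_1^2\,\kappa(z_j)w(z_j)^2\le z_{j+1}-z_j\le1.
$$
The lower bound is a positive continuous function of $z_j$, so $z_j\to\infty$. Hence $d(p^0,p^k)\to\infty$. Finally,
$$
\sum_{k=0}^\infty\epsilon_k\le2\sum_{j=0}^\infty w(z_j)^2\le\frac8{\eta c_1^2}\sum_{j=0}^\infty\frac{z_{j+1}-z_j}{\kappa(z_j)}\le\frac8{\eta c_1^2}\int_{z_0-1}^\infty\frac{dz}{z^{1+\delta/2}}.
$$
The right side is finite and tends to zero as $z_0\to\infty$.
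\end{proof}

\begin{remark}
For $n\ge4$, take the product $M\times\R^{n-3}$ and the function $f(p)+|y|^2/2$, and make exact proximal steps $y^{k+1}=\lambda_ky^k/(1+\lambda_k)$ in the second factor. This gives a divergent example in dimension $n$ with the same curvature bound. If $y^0\ne0$, none of the iterates is a minimizer.
\end{remark}

\begin{remark}
The divergence is caused by the enlargement. For the function \eqref{eq:f}, the exact method $\lambda_k\exp^{-1}_{p^{k+1}}p^k\in\partial f(p^{k+1})$ converges from every starting point. Indeed, moving first radially in $x$ and then in $z$ shows that $d(\cdot,S)\le\sqrt f+Cf$. The subgradient inequality gives $\lambda_kd_k^2\le f(p^k)-f(p^{k+1})$ and $f(p^{k+1})\le\lambda_kd_k\,d(p^{k+1},S)$. Hence $f(p^{k+1})\le C'(f(p^k)-f(p^{k+1}))$ with $C'$ independent of $k$, so $f(p^k)$ and $d_k$ decay geometrically.
\end{remark}

\section{Conclusions}\label{sec:concl}

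On a non-trapping feasible set, the method of \cite{BFP} needs a curvature assumption only to keep its iterates bounded. For solvable convex minimization problems on simply connected manifolds without conjugate points, a quadratic lower bound on the curvature suffices, and in dimension at least three no larger exponent does.

We leave two questions open. The first is whether the exponent $2$ is also sharp on surfaces. The second is whether Theorem~\ref{th:quad} holds for all fields satisfying {\bf A2} when a solution exists. Our proof uses function values to bound $\sum d_k^2$, and for general fields we have established boundedness only in the cases of Corollary~\ref{cor}.

\end{document}
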